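\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Local Improvement under Gaussian Input Error:\\
Sharp Target-Distance Thresholds for the Squared-Exponential Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a prediction target must lie from the training inputs to guarantee that small Gaussian input error lowers, to first order, the mean squared error (MSE) of kriging adjusted for location error. The covariance is squared-exponential with known parameters, and the input errors are independent, isotropic and of equal variance. \citet{rahman2026} gave sufficient conditions for this improvement that also require the training inputs to be sparse. We show that, with any fixed positive observation-noise variance, distance from the target is enough, and we find the exact asymptotics of the distance needed to cover every design with $n$ inputs. In lengthscales, it is asymptotic to $\{\log n/(8\log\log n)\}^{1/4}$ in one dimension and to $\sqrt{\log n}/\pi$ in every fixed higher dimension. The lower bounds come from explicit designs for which small input error increases the MSE. Without observation noise no distance is enough, even for two inputs. We also give a finite-sample sufficient condition that applies to noisy time series with arbitrarily fine spacing.
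\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is often applied to data whose inputs are known only approximately. Kriging adjusted for location error (KALE) accounts for this by averaging the covariance over the input errors and forming the best linear unbiased predictor \citep{cressie2003}. \citet{wang2022} studied its mean squared error (MSE) as the inputs fill a region.

Input error can lower the KALE prediction MSE. For one observation in $\R^p$ and a squared-exponential (SE) covariance, \citet{cervone2015} showed that this happens for some Gaussian input error exactly when the target is more than $\sqrt{p/2}$ lengthscales from the nominal input. \citet{rahman2026} computed the derivative of the MSE at zero input-error variance for any finite design. For the SE covariance, they proved local improvement when every input satisfies the single-observation distance condition and an associated matrix satisfies a diagonal-dominance inequality. That inequality restricts crowding. With noise-to-signal ratio $\eta$, it fails for $n\ge2+\eta$ coincident inputs wherever the target is, and the resulting bounds for regular grids need a spacing of at least $0.9$ lengthscales. They proposed necessary and sufficient distance-based conditions as a direction for further work.

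In this article, we find the asymptotically best condition that uses only the sample size and the distance from the target to the nearest input. For the SE covariance with $\eta=0$, no such condition exists. For fixed $\eta>0$ it does exist, but the required distance grows with $n$. It is asymptotic to $\{\log n/(8\log\log n)\}^{1/4}$ lengthscales for $p=1$ and to $\sqrt{\log n}/\pi$ lengthscales for fixed $p\ge2$. Thus the sparsity requirement can be removed in the noisy setting, while the threshold of \citet{cervone2015} has no extension that is uniform over all designs. The dimension matters because observations along a distant curve can force the posterior covariance to vary sharply near the target, and observations on a line cannot.

Our proofs use several established tools. The SE covariance corresponds to the Fock space of entire functions \citep{bargmann1961,steinwart2006}, so prediction at a distant target is a form of analytic continuation from noisy data; see \citet{demanet2019} for a deterministic treatment of such continuation. The upper bounds use the determinant formula of \citet{karlin1959}, the argument behind the uncertainty principle of \citet{hardy1933}, and the classical construction of entire multipliers by discretizing a logarithmic potential \citep{koosis1992}. The one-dimensional construction uses the concentration of reproducing kernels on the boundary of a forbidden region, a phenomenon studied by \citet{ameur2010} and \citet{hedenmalm2020}. We prove the version that we need.

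\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $z\cdot w=\sum_az_aw_a$, $\nabla^2=\sum_a\partial^2/\partial z_a^2$, and $dA$ for Lebesgue measure. A Poisson variable with mean $x$ is denoted by $\operatorname{Poi}(x)$. Throughout,
\[
L=\log n,\qquad W=\sqrt{2L}.
\]
The relation $g_1\sim g_2$ means $g_1/g_2\to1$. The positive constants $C,c_0$, and those implicit in $O(\cdot)$, may depend on $p$, $\eta$ and any parameter declared fixed.

\subsection{Kriging adjusted for input error}

Let $f$ be a zero-mean GP on $\R^p$ with covariance $c(s,t)=\tau^2\exp(-|s-t|^2/\ell^2)$. We observe $y_i=f(s_i+U_i)+\epsilon_i$, where $U_i\sim N_p(\mathbf0,\sigma_u^2\mathbf I_p)$, the $\epsilon_i$ have mean zero and variance $\eta\tau^2$, and all these variables are independent of each other and of $f$. A \emph{design} consists of the nominal inputs $s_i$ and a target $s^*$. Inputs may be repeated when $\eta>0$ and must be distinct when $\eta=0$.

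Let $\mathbf K=[c(s_i,s_j)]$ and $\mathbf k^*=[c(s^*,s_i)]$, and define
\begin{equation}\label{eq:Lambda}
\al=(\mathbf K+\eta\tau^2\mathbf I)^{-1}\mathbf k^*,\qquad
\Lambda=\sum_i\alpha_i\nabla^2c(s^*,s_i)-\sum_{i\ne j}\alpha_i\alpha_j\nabla^2c(s_i,s_j).
\end{equation}
By Theorem~1 of \citet{rahman2026}, the MSE of the best linear predictor of $f(s^*)$ is $M-\Lambda\sigma_u^2+o(\sigma_u^2)$ as $\sigma_u^2\downarrow0$, where $M$ is the MSE with exact inputs. Hence $\Lambda>0$ gives local improvement and $\Lambda<0$ gives local deterioration.

Translation and rescaling preserve the sign of $\Lambda$. In all proofs we therefore take $s^*=0$, $\tau=1$ and $\ell=\sqrt2$. A distance $d$ then equals $d/\sqrt2$ lengthscales, and $\nabla^2c(s,t)=(|s-t|^2-p)c(s,t)$.

\subsection{Representation by entire functions}

The Fock space $\mathcal F$ consists of the entire functions on $\CC^p$ with $\|H\|^2=\int|H|^2d\gamma<\infty$, where $d\gamma=\pi^{-p}e^{-|z|^2}dA$. We use the following facts \citep{bargmann1961}. The unit vectors $e_w(z)=\exp(z\cdot\bar w-|w|^2/2)$ satisfy $\langle H,e_w\rangle=H(w)e^{-|w|^2/2}$. In particular,
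\[
|H(w)|\le\|H\|e^{|w|^2/2},\qquad \langle e_s,e_t\rangle=c(s,t)\quad(s,t\in\R^p).
\]
The homogeneous parts $\Pi_jH$ are orthogonal, and $\|\Pi_je_w\|^2=\mathbb P\{\operatorname{Poi}(|w|^2)=j\}$. Multiplication by $z_a$ is adjoint to $\partial_a$, and
\begin{equation}\label{eq:number}
\|\nabla H\|^2=\sum_jj\|\Pi_jH\|^2=\int|z|^2|H|^2d\gamma-p\|H\|^2.
\end{equation}

For $\eta>0$, define
\[
\psi=\sum_i\alpha_ie_{s_i},\qquad F=1-\psi,\qquad
\mu=\frac1\eta\sum_ie^{-|s_i|^2}\delta_{s_i},\qquad
\|H\|_\mu^2=\|H\|^2+\int|H|^2d\mu .
\]
The kriging equations say that $F(s_i)e^{-|s_i|^2/2}=\eta\alpha_i$. Consequently, $\int F^2d\mu=\eta|\al|^2$ and
\begin{equation}\label{eq:rep}
\langle H,F\rangle_\mu=H(0)\quad(H\in\mathcal F),\qquad
M=F(0)=\|F\|_\mu^2=\max_{H\ne0}\frac{|H(0)|^2}{\|H\|_\mu^2}.
\end{equation}
Taking $H=(z\cdot z)F$ gives
\begin{equation}\label{eq:balance}
\int(z\cdot z)|F|^2d\gamma+\int|x|^2F^2d\mu=0.
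\end{equation}

\begin{lemma}[Two expressions for the criterion]\label{lem:identity}
Let $\eta>0$ and $\kappa=p(1+1/\eta)$, and suppose that $|s_i|\ge d$ for all $i$. Then
\begin{align}
\Lambda&=2\|\nabla F\|^2+\nabla^2F(0)+\int(2|x|^2-\kappa)F^2d\mu,\label{eq:exact}\\
\Lambda&\ge\sum_j(j-p/2)\|\Pi_j\psi\|^2+(d^2-\kappa)\eta|\al|^2.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Substitute $\mathbf k^*=\mathbf K\al+\eta\al$ in the first sum of \eqref{eq:Lambda}, and add and subtract the diagonal terms in the second. Since $|s_i|^2-|s_i-s_j|^2=2s_i\cdot s_j-|s_j|^2$,
\begin{align*}
\Lambda&=\sum_{i,j}\alpha_i\alpha_jc(s_i,s_j)(2s_i\cdot s_j-|s_j|^2)+\eta\sum_i(|s_i|^2-\kappa)\alpha_i^2\\
&=2\|\nabla\psi\|^2-\langle\nabla^2\psi,\psi\rangle+\int(|x|^2-\kappa)F^2d\mu .
\end{align*}
Now $\langle\nabla^2\psi,\psi\rangle=\langle F,(z\cdot z)F\rangle-\nabla^2F(0)$, so \eqref{eq:balance} gives \eqref{eq:exact}. For \eqref{eq:lower}, use \eqref{eq:number} and
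\[
\langle\nabla^2\psi,\psi\rangle=\sum_a\langle\partial_a\psi,z_a\psi\rangle
\le\tfrac12\sum_a\bigl(\|\partial_a\psi\|^2+\|z_a\psi\|^2\bigr)=\|\nabla\psi\|^2+\tfrac p2\|\psi\|^2.\qedhere
\]
\end{proof}

For a distant target, the only term of \eqref{eq:exact} that can be negative is $\nabla^2F(0)$. The problem is to find how negative it can be relative to the other two.

\section{Main result}

\begin{definition}[Critical distance]
Let $R_{n,p}(\eta)$ be the supremum of $\min_i|s_i-s^*|/\ell$ over all designs in $\R^p$ that have at most $n$ inputs and satisfy $\Lambda\le0$.
\end{definition}

Local improvement thus holds for every design with at most $n$ inputs, all more than $R_{n,p}(\eta)$ lengthscales from the target. For one observation, $R_{1,p}(\eta)=\sqrt{p/2}$.

\begin{theorem}[Sharp target-distance thresholds]\label{thm:main}
Consider the SE covariance with Gaussian input errors as above, and fix $p$ and $\eta$.
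\begin{enumerate}
\item If $\eta>0$ and $p=1$, then, as $n\to\infty$,
\[
R_{n,1}(\eta)\sim\Bigl(\frac{\log n}{8\log\log n}\Bigr)^{1/4}.
\]
\item If $\eta>0$ and $p\ge2$, then, as $n\to\infty$,
\[
R_{n,p}(\eta)\sim\frac{\sqrt{\log n}}{\pi}.
\]
\item If $\eta=0$, then $R_{n,p}(0)=\infty$ for every $n\ge2$.
\end{enumerate}
In each case, the lower bound holds even among designs with pairwise distinct inputs and $\Lambda<0$.
\end{theorem}

We prove the upper bounds in this section and the lower bounds in Section~\ref{sec:designs}.

\subsection{Proof of the upper bound for \texorpdfstring{$p\ge2$}{p>=2}}

The constant $1/\pi$ comes from the function
\[
\Theta(\omega)=\frac{\omega}{2\pi}\log\frac{\omega+1}{\omega-1},\qquad \im\omega>0,
\]
with the principal logarithm. The difference $\Theta-1/\pi$ belongs to the Hardy space $H^2$. On the real axis,
\begin{equation}\label{eq:Theta}
\im\Theta(\omega)=-\omega/2\quad(|\omega|<1),\qquad \Theta(\omega)\in(1/\pi,\infty)\quad(|\omega|>1).
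\end{equation}
Hence $|\im\Theta|\le1/2$ throughout the half-plane. Appendix~\ref{app:multiplier} uses $\Theta$ to prove the following lemma.

\begin{lemma}[A band-limited substitute for the Gaussian]\label{lem:multiplier}
As $W\to\infty$, there are even entire functions $T_W$ of exponential type at most $\{1/\pi+o(1)\}W$ such that $T_W(\omega)\to e^{-\omega^2/2}$ for every real $\omega$. Moreover, for every fixed $A>0$ and all large $W$,
\[
|T_W(\omega)|\le C(1+|\omega|)^{-A}\exp\{-\min(\omega^2,W^2)/4\},\qquad\omega\in\R .
\]
\end{lemma}

Fix $\eps>0$, and consider at most $n$ inputs with $|s_i|\ge d=(1+\eps)W/\pi$. The map $e_x\mapsto e^{\mathrm i\omega\cdot x}$, $x\in\R^p$, extends to an isometry of $\mathcal F$ onto $L^2\{N_p(\mathbf0,\mathbf I_p)\}$. It sends monomials to multiples of Hermite polynomials of the same degree, and it sends $\psi$ to $\widehat\psi(\omega)=\sum_i\alpha_ie^{\mathrm i\omega\cdot s_i}$.

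Fix a polynomial $q$. By the Paley--Wiener theorem, the Fourier transform of $q(\omega)T_W(|\omega|)$ vanishes at every $\pm s_i$ when $n$ is large. Therefore $\int\widehat\psi\,q\,T_W(|\omega|)\,d\omega=0$, and
\[
\int\widehat\psi\,q\,e^{-|\omega|^2/2}d\omega
=\int\widehat\psi\,q\,\bigl\{e^{-|\omega|^2/2}-T_W(|\omega|)\mathbf1_{|\omega|\le W}\bigr\}d\omega
-\int_{|\omega|>W}\widehat\psi\,q\,T_W(|\omega|)\,d\omega .
\]
The first term is $o(1)\|\psi\|$, by the Cauchy--Schwarz inequality and dominated convergence. The second is $o(1)|\al|$, because $|\widehat\psi|\le\sqrt n|\al|$ and $e^{-W^2/4}=n^{-1/2}$. Both bounds are uniform over designs. Thus $\sum_{j\le p}\|\Pi_j\psi\|^2=o(\|\psi\|^2+|\al|^2)$, and \eqref{eq:lower} gives
\[
\Lambda\ge\{1-o(1)\}\|\psi\|^2+\{(d^2-\kappa)\eta-o(1)\}|\al|^2>0.
\]
Hence $R_{n,p}(\eta)\le d/\sqrt2=(1+\eps)\sqrt L/\pi$ for large $n$.\qed

\subsection{Proof of the upper bound for \texorpdfstring{$p=1$}{p=1}}

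We use two lemmas. The first shows that a distant target can fail the criterion only if it is already predicted almost perfectly.

\begin{lemma}[Failure requires a small baseline MSE]\label{lem:smallM}
Fix $\eta>0$. If a sequence of designs in $\R$ has $\Lambda\le0$ and $|s_i|\ge d$ for all $i$, with $d\to\infty$, then $M\to0$.
\end{lemma}

\begin{proof}
We have $\psi(0)=1-M=\|\psi\|^2+\eta|\al|^2>0$. For large $d$, \eqref{eq:lower} gives
\[
0\ge\Lambda\ge\tfrac12\|\psi\|^2-\psi(0)^2+\tfrac12\eta|\al|^2=(1-M)(M-\tfrac12).
\]
So $M\le1/2$. Suppose that $M\to M_\infty\in(0,1/2]$ along a subsequence. Since $|F''(0)|\le\sqrt2\|F\|\le\sqrt2$, equation \eqref{eq:exact} shows that $\|F'\|$ is bounded and that $\int F^2d\mu\to0$. By \eqref{eq:number}, a further subsequence converges in $\mathcal F$ to a function $F_\infty$ with
\begin{equation}\label{eq:limit}
\|F_\infty'\|<\infty,\qquad\|F_\infty\|^2=F_\infty(0)=M_\infty .
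\end{equation}

Define
\[
\mathcal K(z,w)=e^{zw}-\sum_{i,j}e_{s_i}(z)[(\mathbf K+\eta\mathbf I)^{-1}]_{ij}e_{s_j}(w),
\]
so that $\mathcal K(z,0)=F(z)$. Both $\mathcal K(z,\bar w)$ and $e^{z\bar w}-\mathcal K(z,\bar w)$ are positive semidefinite kernels. In particular, $|\mathcal K(z,w)|\le e^{(|z|^2+|w|^2)/2}$. We claim that
\begin{equation}\label{eq:tp}
0\le\mathcal K(x,y)\le e^{xy},\qquad x,y\in(-d,d).
\end{equation}
Writing the Schur complement as a ratio of determinants and expanding in $\eta$ gives
\[
\mathcal K(x,y)e^{-(x^2+y^2)/2}=\frac{\sum_J\eta^{-|J|}\det\mathbf K_J^{x,y}}{\sum_J\eta^{-|J|}\det\mathbf K_J}.
\]
Here $J$ ranges over sets of indices, $\mathbf K_J$ is the principal submatrix, and $\mathbf K_J^{x,y}$ has an additional row for $x$ and column for $y$. Sets with repeated inputs contribute zero to both sums. For increasing sequences $(a_i)$ and $(b_i)$, the formula of \citet{karlin1959} states that $\det[c(a_i,b_j)]/\prod_ic(a_i,b_i)$ is the probability that independent unit-time Brownian bridges from $a_i$ to $b_i$ never meet. The points $x$ and $y$ have the same rank among the inputs, and adding a bridge can only lower this probability. Thus $0\le\det\mathbf K_J^{x,y}\le c(x,y)\det\mathbf K_J$, which proves \eqref{eq:tp}.

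Pass to a locally uniform limit $\mathcal K_\infty$. For real $a$, the entire function $g(t)=e^{t^2-a^2}\mathcal K_\infty(a+t,a-t)$ satisfies $|g(t)|\le e^{2(\re t)^2}$, and $|g|\le1$ on $\R$ by \eqref{eq:tp}. In the first quadrant, $|g(t)e^{\mathrm i\eps t^2}|\le1$ on the real axis and wherever $\im t\ge\re t/\eps$. The remaining sector has angle less than $\pi/2$, so the Phragm\'en--Lindel\"of principle gives the same bound there. Letting $\eps\downarrow0$ and treating the other quadrants alike, we find that $g$ is bounded and hence constant. Evaluating at $t=a$ and continuing analytically gives
\[
\mathcal K_\infty(z,w)=e^{zw}F_\infty(z+w).
\]

Let $Z\sim N(0,1)$. Replacing each $z^j$ in the Taylor series of $F_\infty$ by the $j$th monic Hermite polynomial gives a real function $r$ with $F_\infty(z)=\mathbb E[r(Z)e^{zZ-z^2/2}]$. By \eqref{eq:limit}, $r$ has a locally square-integrable derivative, so it is continuous, and $\mathbb Er(Z)^2=\mathbb Er(Z)=M_\infty$. For real $\xi,\xi'$,
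\[
\mathcal K_\infty(\mathrm i\xi,-\mathrm i\xi')=e^{(\xi^2+\xi'^2)/2}\,\mathbb E[r(Z)e^{\mathrm i(\xi-\xi')Z}].
\]
Bochner's theorem, applied to the limits of the two positive semidefinite kernels, gives $0\le r\le1$. Then $r(1-r)=0$, and continuity forces $r\equiv0$ or $r\equiv1$. This contradicts $M_\infty\in(0,1/2]$.
\end{proof}

The second lemma uses the fact that, in one variable, zeros near the target can be divided out.

\begin{lemma}[Removal of zeros]\label{lem:divide}
Let $p=1$, $\eta>0$ and $0<r\le\min_i|s_i|$.
\begin{enumerate}
\item If $\|H\|_\mu\le1$ and $|z|<r$, then $|H(z)|\le e^{r^2/2}(2M)^{(r-|z|)/\{2(r+|z|)\}}$.
\item Every zero $\zeta$ of $G=F/\sqrt M$ satisfies $|\zeta|^2\ge r^2/(1+\max_{|z|=r}|G|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the product of the factors $r(z-\zeta)/(r^2-\bar\zeta z)$ over some zeros $\zeta$ of $H$ in $|z|<r$. Then $H/B$ is entire. It is bounded by $|H|$ outside the disk and by $\max_{|z|=r}|H|$ inside. By \eqref{eq:rep},
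\[
|(H/B)(0)|^2\le M\|H/B\|_\mu^2\le M\Bigl(1+\max_{|z|=r}|H|^2\Bigr)\le2Me^{r^2}.
\]
Taking $H=G$ and a single factor proves the second statement. If $B$ includes all zeros in the disk, then $r^2/2-\log|H/B|$ is nonnegative and harmonic there. Harnack's inequality and $|H|\le|H/B|$ give the first statement.
\end{proof}

We now complete the upper bound. Fix $\eps>0$ and let $d^4=(1+\eps)L/(2\log L)$. Suppose that, for infinitely many $n$, some design with at most $n$ inputs has $\min_i|s_i|\ge d$ and $\Lambda\le0$. Put $m=\log(1/M)$. Lemma~\ref{lem:smallM} gives $m\to\infty$, and taking $H=1$ in \eqref{eq:rep} gives $m\le L+O(1)$.

Let $G=F/\sqrt M$ and $d\nu=|G|^2(d\gamma+d\mu)$, a probability measure on $\CC$. Since $G$ is real on $\R$, we have $G''(0)/G(0)\ge(\log G)''(0)$. Equations \eqref{eq:number} and \eqref{eq:exact} yield
\begin{equation}\label{eq:compete}
\Lambda/M\ge2\int|z|^2d\nu+(\log G)''(0)-2-\kappa .
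\end{equation}
We shall use Carath\'eodory's inequality: if $g$ is holomorphic and zero-free on $|z|<r$, then
\begin{equation}\label{eq:cara}
|(\log g)''(0)|\le4r^{-2}\log\bigl\{\sup\nolimits_{|z|<r}|g(z)|/|g(0)|\bigr\}.
\end{equation}
After passing to a subsequence, one of two cases holds.

\emph{Case 1: $m\le Ad^2$ for a fixed $A\ge1$.} Put $r_1^2=m/(16A)$. The first part of Lemma~\ref{lem:divide}, with $r=2r_1$, gives $|G|\le e^{m/8}(2M)^{1/6}\to0$ on $|z|\le r_1$. Hence $\int|z|^2d\nu\to\infty$. By the second part, $G$ has no zeros in $|z|\le r_1/2$, so \eqref{eq:cara} gives $(\log G)''(0)=O(m/r_1^2)=O(1)$. Then \eqref{eq:compete} contradicts $\Lambda\le0$.

\emph{Case 2: $m/d^2\to\infty$.} Lemma~\ref{lem:divide} gives $|G|\le e^{-m/7}$ on $|z|\le d/2$. Fix $A\ge2$. The three-circles theorem, with $|G|\le e^{2A^2d^2}$ on $|z|=2Ad$, shows that $G\to0$ uniformly on $|z|\le Ad$. Thus all but $o(1)$ of the mass of $\nu$ lies at the inputs or in $|z|\ge Ad$. The function $|z|^2+(1-2/A^2)\re z^2$ is nonnegative everywhere and is at least $(2-2/A^2)d^2$ on both of these sets. Since $\int z^2d\nu=0$ by \eqref{eq:balance} and $A$ is arbitrary,
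\begin{equation}\label{eq:moment}
\int|z|^2d\nu\ge\{2-o(1)\}d^2.
\end{equation}

By Lemma~\ref{lem:divide}, all zeros of $G$ have modulus at least some $d_1\sim d$. Take $r^2=L/\log L$, and let $B$ be the product from that lemma's proof over all zeros $\zeta$ of $G$ in $|z|<r$. On this disk $|G/B|\le e^{r^2/2}$, while $|(G/B)(0)|=e^{-m/2}\prod_\zeta r/|\zeta|$. Therefore
\[
\sum_\zeta\log\frac r{|\zeta|}\le\frac{r^2+m}2,\qquad \{\log(G/B)\}''(0)=O(\log L),
\]
where the second bound uses \eqref{eq:cara}. Because $\sinh(2u)/u$ increases for $u>0$ and $\log(r/d_1)\sim\frac14\log L$,
\[
|(\log B)''(0)|\le\sum_\zeta\Bigl(\frac1{|\zeta|^2}-\frac{|\zeta|^2}{r^4}\Bigr)
\le\frac{\sum_\zeta\log(r/|\zeta|)}{d_1^2\log(r/d_1)}
\le\frac{\{2+o(1)\}L}{d^2\log L}=\frac{4+o(1)}{1+\eps}\,d^2.
\]
Combining this with \eqref{eq:compete} and \eqref{eq:moment} again gives $\Lambda>0$. Hence $R_{n,1}(\eta)^4\le d^4/4=(1+\eps)L/(8\log L)$ for large $n$.\qed

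\section{Designs with local deterioration}\label{sec:designs}

The three propositions below complete the proof of Theorem~\ref{thm:main}. When $\eta>0$, $\Lambda$ is continuous in the inputs, so repeated inputs can be separated slightly while keeping $\Lambda<0$.

\subsection{No observation noise}

\begin{proposition}\label{prop:noiseless}
Let $\eta=0$. For every $d>0$, some design with two distinct inputs has $\min_i|s_i|=d$ and $\Lambda<0$.
\end{proposition}

\begin{proof}
Place the inputs on one ray, at distances $d$ and $d+\delta$, and let $\delta\downarrow0$. Then $\alpha_1+\alpha_2$ is bounded, while
\[
\alpha_1-\alpha_2=\frac{e^{-d^2/2}-e^{-(d+\delta)^2/2}}{1-e^{-\delta^2/2}}\sim\frac{2de^{-d^2/2}}\delta .
\]
The first sum in \eqref{eq:Lambda} is $O(1/\delta)$, and $\nabla^2c(s_1,s_2)\to-p$. Hence $\Lambda\sim-2pd^2e^{-d^2}/\delta^2$.
\end{proof}

\subsection{Two or more dimensions}

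We place the inputs on a distant part of an algebraic curve whose complex points come very close to the target.

\begin{proposition}\label{prop:plane}
Fix $\eta>0$, $p\ge2$ and $\eps>0$. For every large $n$, some design with at most $n$ inputs has $\min_i|s_i|\ge(1/\pi-\eps)W$ and $\Lambda<0$.
\end{proposition}

\begin{proof}
\emph{The design.} The inputs lie in the plane of the first two coordinates, so $F$ depends only on $z_1,z_2$. Put
\[
w_\pm=z_1\pm\mathrm iz_2,\quad t=w_+w_-,\quad v=w_+^6+w_-^6,\qquad
\delta=L^{-2},\quad\zeta=\delta e^{\mathrm i\pi/4},\quad P(t)=(t-\zeta)(t-\bar\zeta).
\]
Fix $y>0$ so small that $x_0=\Theta(\mathrm iy)=(y/\pi)\arctan(1/y)$ is less than $\min(\eps,1/\pi)$ and
\[
I(y)=\frac{y-y^2\arctan(1/y)-\arctan y}{2\pi}=-\frac{y^2}4+O(y^3)
\]
is negative. Let $d=(1/\pi-x_0)W$, and let $A$ be a large fixed constant. Take $\lfloor n/12\rfloor$ equally spaced radii $x_k$ covering $[d,AW]$. On each circle of radius $x_k$, use the twelve real points where $v=P(t)$. They exist because $v=2x_k^6\cos6\vartheta$ in polar coordinates and $|P(x_k^2)|<2x_k^6$.

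The polynomial $P(t)-v$ vanishes at every input, has bounded norm in $\mathcal F$, and equals $\delta^2$ at the origin. By \eqref{eq:rep},
\begin{equation}\label{eq:Mplane}
M\ge c_0\delta^4.
\end{equation}

\emph{Restriction to the curve.} The design, and hence $F$, is invariant under rotation by $\pi/3$ and under $z_2\mapsto-z_2$. Each homogeneous part of $F$ is therefore a combination of terms $t^j(w_+^{6k}+w_-^{6k})$, and so is a polynomial in $t$ and $v$. Every $(t,v)\in\CC^2$ is attained. Since $w_\pm^6$ are the roots of $X^2-vX+t^6$, we have $|w_\pm|^6\le|v|+|t|^3$. It follows that $F=\Gamma(t,v)$ for an entire function $\Gamma$. When $v=P(t)$, the last bound is at most $(|t|+1)^3$, and so
\[
|z_1|^2+|z_2|^2=(|w_+|^2+|w_-|^2)/2\le|t|+1.
\]
Thus the entire function $g(x)=M^{-1/2}e^{-x^2/2}\Gamma\{x^2,P(x^2)\}$ satisfies
\[
|g(x)|\le e^{(\im x)^2+1/2},\qquad\sum_kg(x_k)^2\le\eta .
\]
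At most $\eta n/L$ radii have $g(x_k)^2>L/n$, and $g'$ is uniformly bounded on $\R$ by Cauchy's estimate. Hence $|g|\le2\sqrt{L/n}$ on $[d,AW]$, outside a set of length $O(W/L)$.

\emph{Continuation to the target.} The function $u(\omega)=W^{-2}\log|g[W\{\Theta(\omega)-x_0\}]|$ is subharmonic and bounded above in the upper half-plane. By \eqref{eq:Theta}, its boundary values are at most $\omega^2/4+o(1)$ for $|\omega|<1$ and at most $o(1)$ for $|\omega|>1$. Where $|\omega|>1$ and $\Theta(\omega)-x_0\le A$, they are at most $-1/4+o(1)$, except on the preimage under $\Theta$ of a set of length $O(1/L)$. The harmonic measure of this preimage tends to zero, because $\Theta$ is real-analytic and nonconstant on each of the two half-lines.

Since $\Theta$ is an open map, there are points $\omega_n\to\mathrm iy$ with $W\{\Theta(\omega_n)-x_0\}=\sqrt\zeta$. The Poisson inequality gives
\[
\limsup_nu(\omega_n)\le\frac1\pi\int_{\R}\Bigl(\frac{\omega^2}4\mathbf1_{|\omega|<1}-\frac14\mathbf1_{|\omega|>1}\Bigr)\frac{y\,d\omega}{y^2+\omega^2}+\eps_A=I(y)+\eps_A,
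\]
where $\eps_A\to0$ as $A\to\infty$. Choose $A$ so that the right side is negative. As $P(\zeta)=0$, we obtain $|\Gamma(\zeta,0)|\le n^{-c_0}\sqrt M$.

\emph{The sign of $\Lambda$.} The function $x\mapsto\Gamma(x^2,0)$ is the restriction of $F$ to the line at angle $\pi/12$. Its Taylor coefficients are real and bounded by $\|F\|\le\sqrt M$. Since $\zeta^2$ is purely imaginary,
\[
\re\Gamma(\zeta,0)=M+\frac{\delta}{4\sqrt2}\nabla^2F(0)+O(\delta^3\sqrt M).
\]
By \eqref{eq:Mplane}, the left side and the remainder are $o(M)$. Hence $\nabla^2F(0)\sim-4\sqrt2L^2M$.

It remains to bound the other terms in \eqref{eq:exact}. We have $\int|x|^2F^2d\mu\le A^2W^2M=O(LM)$. For $j\ge1$,
\[
\|\Pi_jF\|^2\le|\al|^2\sum_i\mathbb P\{\operatorname{Poi}(|s_i|^2)=j\},\qquad|\al|^2\le M/\eta .
\]
All the Poisson means are $O(L)$, so $\sum_{j>CL}j\|\Pi_jF\|^2\le M$ for a large constant $C$. Thus $\|\nabla F\|^2=O(LM)$, and $\Lambda<0$ for large $n$.
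\end{proof}

\subsection{One dimension}

Here the curvature $F''(0)$ is produced by about $\beta d^4$ heavily replicated inputs near $\pm d$. Two more distant clusters keep the positive terms in \eqref{eq:exact} close to the minimum allowed by \eqref{eq:moment}. Their positions come from Neumann's oval, a classical quadrature domain \citep{shapiro1992}.

\begin{proposition}\label{prop:line}
Fix $\eta>0$, $\beta>4$ and $\eps>0$. For every large $d$, some design in $\R$ has $\min_i|s_i|=d$, at most $\exp\{(1+2\eps)2\beta d^4\log d\}$ inputs, and $\Lambda<0$.
\end{proposition}

If $d$ is chosen so that this bound equals $n$, then $d^4/4\sim L/\{2\beta(1+2\eps)\log L\}$. Letting $\beta\downarrow4$ and $\eps\downarrow0$ gives the lower bound in the first part of Theorem~\ref{thm:main}.

To define the design, fix $b\in(0,1)$ with $2+4/(1+b)<\beta$. The map $\varphi\mapsto z=\varphi/(1-b\varphi^2)$ is univalent on $|\varphi|<b^{-1/2}$. Let $\Omega$ be the image of the unit disk, and write $\varphi(z)$ for the inverse map. Put
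\[
a=\frac{\sqrt b}{1-b^2},\quad q=\frac{1+b^2}{2(1-b^2)^2},\quad
\rho^2=d^4\sqrt{\log d},\quad\delta=\frac1{\log d},\quad
j=\Bigl\lceil\frac{\beta d^4}2\Bigr\rceil,\quad k=\lfloor q\rho^2\rfloor-j-2.
\]
The points $\pm a$ lie in $\Omega$, being the images of $\pm\sqrt b$. Define
\[
J_0=\{\pm d(1+i\delta/j):1\le i\le j\}\cup\{\pm a\rho(1+i\delta/k):1\le i\le k\},
\]
and let $J_1=J_0\cup\{\pm d\}$ and $J_2=J_1\cup\{0\}$. The design has $N_0$ observations at each point of $J_0$ and $N_1$ at each of $\pm d$; we choose $N_0$ and $N_1$ below. Let $\mathcal I_l\subset\mathcal F$ be the subspace of functions vanishing on $J_l$, so that $\mathcal I_l^\perp=\operatorname{span}\{e_x:x\in J_l\}$. All limits are taken as $d\to\infty$. The next lemma is proved in Appendix~\ref{app:oval}.

\begin{lemma}[Concentration on the oval]\label{lem:oval}
There is a fixed $r_0\in(0,1/6)$ such that the following hold uniformly over unit vectors $H\in\mathcal I_2^\perp$.
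\begin{enumerate}
\item $\|H'\|=O(\rho)$.
\item If also $H\in\mathcal I_0$, then $|H|\le e^{-c_0\rho^2}$ on $|z|\le2r_0\rho$. Moreover, for every fixed continuous $g:\CC\to\R$ of polynomial growth,
\[
\int g(z/\rho)|H|^2d\gamma\le\max_{\partial\Omega}g+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
\emph{Step 1: polynomial estimates.} Let $L_d=2j\log(\rho^2/d^2)\sim2\beta d^4\log d$. Define $Q(z)=\prod_{x\in J_0}(1-z/x)$ and $Q_x(z)=Q(z)/(1-z/x)$ for $x\in J_0$. Each of $Q$, $Q_x$ and $(1-z^2/d^2)Q$ is bounded in modulus by $2(\rho/d)^{2j+2}(1+C|z|^2/\rho^2)^{C\rho^2}$. The last factor is at most $\exp\{|z|^2/4+O(\rho^2)\}$. Hence
\begin{equation}\label{eq:Qnorm}
\max\{\|Q\|^2,\|Q_x\|^2,\|(1-z^2/d^2)Q\|^2\}\le e^{\{1+o(1)\}L_d}.
\end{equation}
Two positive points $x,y$ with indices $i,i'$ in a cluster of size $l\in\{j,k\}$ satisfy $|1-x^2/y^2|\ge|i-i'|\delta/(2l)$. The same holds for $x=d$, regarded as index $0$ of the first cluster. The product over $i'\ne i$ is at least $(c_0\delta)^l$. Points in different clusters satisfy $|1-x^2/y^2|\ge1/2$. Since $\rho^2\log(1/\delta)=o(L_d)$,
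\begin{equation}\label{eq:Qlow}
\min\{|Q_x(x)|,|Q(d)|\}\ge e^{-o(L_d)}.
\end{equation}

\emph{Step 2: exact observations.} For $l=0,1$, let $F_l$ be the orthogonal projection of $1$ onto $\mathcal I_l$, and put $M_l=F_l(0)=\|F_l\|^2$. The function $F_l$ is even, belongs to $\mathcal I_0\cap\mathcal I_2^\perp$, and maximizes $|H(0)|^2/\|H\|^2$ over $\mathcal I_l$, with maximum $M_l$. By \eqref{eq:Qnorm}, $M_l\ge e^{-\{1+o(1)\}L_d}$.

Suppose that $F_l$ has a zero $\zeta$ in $|z|\le r_0\rho$ beyond the simple zeros prescribed by $J_l$. Then $F_l/(1-z/\zeta)$ belongs to $\mathcal I_l$ and has the same value at $0$. For $|z|\ge2r_0\rho$,
\[
|1-z/\zeta|^{-1}\le r_0/(|z/\rho|-r_0).
\]
This is at most $1/2$ on $\rho\,\partial\Omega$, because $|z|>1/2$ on $\partial\Omega$. Lemma~\ref{lem:oval}, with the maximum principle on $|z|\le2r_0\rho$, gives $\|F_l/(1-z/\zeta)\|\le\{1/2+o(1)\}\|F_l\|$. This contradicts maximality.

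Now divide $F_l$ by the product of $1-z/x$ over the points $x\in J_l$ with $|x|\le2d$. The quotient is zero-free on $|z|\le r_0\rho$, after decreasing $r_0$ if necessary so that $r_0<a$. It is bounded by one there and equals $M_l$ at $0$. By \eqref{eq:cara} and evenness,
\begin{equation}\label{eq:curv}
\frac{F_l''(0)}{M_l}=-\sum_{x\in J_l,\,|x|\le2d}x^{-2}+O(L_d/\rho^2)=-\{\beta+o(1)\}d^2.
\end{equation}

Next fix $\eps'>0$. Approximating $\{z/\varphi(z)\}^2$ on $\overline\Omega$ by Runge's theorem, we find a polynomial $P$ with $P(0)=1$ and $|P(z)/z^2|\le1+\eps'$ on $\partial\Omega$. The function $F_1(z)P(z/\rho)/(1-z^2/d^2)$ belongs to $\mathcal I_0$ and equals $M_1$ at $0$. Lemma~\ref{lem:oval} and the maximum principle bound its norm by $\{1+\eps'+o(1)\}(d^2/\rho^2)\sqrt{M_1}$. By the maximality of $F_0$, and since $\eps'$ is arbitrary,
\begin{equation}\label{eq:ratio}
M_1\le\{1+o(1)\}(d/\rho)^4M_0.
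\end{equation}

\emph{Step 3: noisy observations at $\pm d$.} Let $Y$ be the projection of $(e_d+e_{-d})/\sqrt2$ onto $\mathcal I_0$. Pairing with $Q$ and using \eqref{eq:Qnorm}--\eqref{eq:Qlow} gives $e^{-\{1+o(1)\}L_d}\le\|Y\|^2\le2$. Choose
\[
N_1=\Bigl\lceil\frac{\eta\rho^2}{d^2\|Y\|^2}\Bigr\rceil\le e^{\{1+o(1)\}L_d},\qquad
\theta=\frac1{1+N_1\|Y\|^2/\eta}\sim\frac{d^2}{\rho^2}.
\]
Let $\mu_1$ be the part of $\mu$ at $\pm d$, and let $F_\circ\in\mathcal I_0$ satisfy $\langle H,F_\circ\rangle_{\mu_1}=H(0)$ for all $H\in\mathcal I_0$. This function is even. For even $H\in\mathcal I_0$, we have $\|H\|_{\mu_1}^2=\|H\|^2+(N_1/\eta)|\langle H,Y\rangle|^2$. Since $F_1=F_0-\langle F_0,Y\rangle Y/\|Y\|^2$, the rank-one inversion formula gives $F_\circ=\theta F_0+(1-\theta)F_1$.

Put $M_\circ=F_\circ(0)\ge\theta M_0$. Since $F_0-F_1\perp F_1$, equations \eqref{eq:curv} and \eqref{eq:ratio} give
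\begin{equation}\label{eq:ideal}
F_\circ''(0)=-\{\beta+o(1)\}d^2M_\circ,\qquad
\xi:=\frac{\|F_\circ\|^2}{M_\circ}\le\frac{\theta^2M_0+M_1}{\theta M_0}\le\{2+o(1)\}\theta .
\end{equation}

On $\partial\Omega$, $|z|^2$ is the real part of
\[
\frac{1+b\varphi(z)^2}{(1-b^2)\{1-b\varphi(z)^2\}}=\frac{1+2bz^2+O(z^4)}{1-b^2}.
\]
Approximate this function within $\eps'$ on $\overline\Omega$ by a real even polynomial $h(z)=h_0+h_2z^2+\cdots$. Then $2h_0-h_2=2/(1+b)+O(\eps')$. Taking $H=h(z/\rho)F_\circ$ in the definition of $F_\circ$ gives
\[
\frac1{M_\circ}\int h(z/\rho)|F_\circ|^2d\gamma=h_0-(1-\xi)h(d/\rho)\le\{2h_0-h_2+o(1)\}\theta .
\]
By Lemma~\ref{lem:oval}, replacing $h(z/\rho)$ with $|z/\rho|^2$ increases the left side by at most $\{\eps'+o(1)\}\xi$. Using \eqref{eq:number} and letting $\eps'\downarrow0$, we obtain
\begin{equation}\label{eq:energy}
\|F_\circ'\|^2\le\Bigl\{\frac2{1+b}+o(1)\Bigr\}d^2M_\circ .
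\end{equation}

\emph{Step 4: finitely many observations on $J_0$.} Take $N_0=\lceil e^{(1+\eps)L_d}\rceil$. The sample size $2N_1+|J_0|N_0$ is then within the stated bound. Let $F$, $\mu$ and $M$ belong to this design, and put $E=F-F_\circ\in\mathcal I_2^\perp$. Since $F_\circ$ vanishes on $J_0$,
\[
\langle H,E\rangle_\mu=H(0)-\langle H,F_\circ\rangle_{\mu_1},\qquad H\in\mathcal F.
\]
This functional vanishes on $\mathcal I_0$, so it equals $\sum_{x\in J_0}w_xH(x)$ for some coefficients $w_x$. Take $H=Q_x$ and note that $|Q_x(\pm d)|\le2$. Equations \eqref{eq:Qnorm}--\eqref{eq:Qlow} and the bounds on $N_1$ and $M_\circ$ give $|w_x|^2\le e^{\{1+o(1)\}L_d}M_\circ$. By the Cauchy--Schwarz inequality,
\[
\|E\|_\mu^2\le\frac\eta{N_0}\sum_{x\in J_0}|w_x|^2e^{x^2}\le e^{-\eps L_d/2}M_\circ .
\]
Thus $M\sim M_\circ$, and $\|E'\|^2=o(M)$ by Lemma~\ref{lem:oval}. Also, $\int x^2F^2d\mu\le\{1+o(1)\}d^2M$, because $F=E$ on $J_0$.

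Apply Lemma~\ref{lem:divide} with $r=1$ and $|z|=1/L_d$. As $\log(1/M)=O(L_d)$, it gives $|E(z)|\le C\sqrt M\|E\|_\mu$. Cauchy's estimate then gives $|E''(0)|\le CL_d^2\sqrt M\|E\|_\mu=o(M)$. Substituting these bounds, \eqref{eq:ideal} and \eqref{eq:energy} into \eqref{eq:exact} yields
\[
\Lambda\le\Bigl\{\frac4{1+b}-\beta+2+o(1)\Bigr\}d^2M<0.\qedhere
\]
\end{proof}

\section{Example: Densely sampled time series}

Theorem~\ref{thm:main} is asymptotic. Lemma~\ref{lem:identity} also gives a condition that can be checked at any sample size and involves no distances between training inputs. We state it in the original units, with $D_i=|s_i-s^*|^2/\ell^2$.

\begin{corollary}[Finite-sample condition]\label{cor:finite}
For the SE covariance with $\eta>0$, we have $\Lambda>0$ whenever
\[
2\eta\min_iD_i>p(1+\eta)+\frac p2\sum_i\mathbb P\{\operatorname{Poi}(2D_i)<p/2\}.
\]
In particular, consider any number of sampling times separated by at least $h\ell$, and a target at distance $x\ell$ beyond the last one, where $h,x>0$. Then $\Lambda>0$ if
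\[
2\eta x^2>1+\eta+\frac{e^{-2x^2}}{2(1-e^{-4xh})}.
\]
\end{corollary}

\begin{proof}
In \eqref{eq:lower}, take $d^2=2\min_iD_i$ and discard the terms with $j\ge p/2$. For the others, use $\|\Pi_j\psi\|^2\le|\al|^2\sum_i\mathbb P\{\operatorname{Poi}(2D_i)=j\}$. For the time series, the sum of probabilities is at most $\sum_{i\ge0}e^{-2(x+ih)^2}\le e^{-2x^2}/(1-e^{-4xh})$.
\end{proof}

For example, let $\eta=0.25$, as in the numerical example of \citet{rahman2026}. At $x=1.8$ and $h=0.001$, the two sides of the second condition are $1.62$ and about $1.36$. Local improvement therefore holds for every $n$, every $x\ge1.8$ and every $h\ge0.001$. Their grid bound requires $h\ge0.9$, and at $h=0.9$ and $n=25$ it requires about $1.96$ lengthscales. For widely spaced inputs, their bound certifies closer targets than ours.

\section{Discussion}

For the SE covariance, we determined when distance from the target alone guarantees a first-order reduction in KALE prediction MSE. Positive observation noise is necessary for such a guarantee once $n\ge2$, but its fixed size does not affect the leading term of the critical distance. The leading term depends on the dimension only through whether $p=1$ or $p\ge2$.

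The thresholds describe the worst case over designs. The designs in Propositions~\ref{prop:plane} and~\ref{prop:line} are large and highly structured, so Corollary~\ref{cor:finite} is the more useful statement at moderate sample sizes. Our results concern known parameters and the sign of the derivative at zero input-error variance. They do not give an improving range of variances that is uniform over designs. The proofs rely on the Fock-space structure of the SE covariance, and we have not determined the critical distance for smooth Mat\'ern covariances.

\appendix

\section{Proof of Lemma~\ref{lem:multiplier}}\label{app:multiplier}

Define the even nonnegative density
\[
\varrho(t)=\frac W\pi\re\Theta(t/W)=\frac t{2\pi^2}\log\Bigl|\frac{t+W}{t-W}\Bigr|,
\]
and let $\Psi(\omega)=\int_0^\infty\log(1-\omega^2/t^2)\varrho(t)\,dt$ for $\im\omega>0$. The imaginary part of $\Psi'$ is the Poisson integral of $-\pi\varrho$, which is $-W\re\Theta(\omega/W)$. Both $\Psi'(\omega)$ and $-\mathrm iW\Theta(\omega/W)$ are purely imaginary on the imaginary axis, so they are equal. Integrating and using \eqref{eq:Theta} gives
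\begin{equation}\label{eq:potential}
\int_0^\infty\log|1-\omega^2/t^2|\,\varrho(t)\,dt=-\tfrac14\min(\omega^2,W^2),\qquad\omega\in\R .
\end{equation}

Define $t_j$ by $\int_0^{t_j}\varrho=j$, and put $E(\omega)=\prod_{j\ge1}(1-\omega^2/t_j^2)$. Since $t_j\sim\pi^2j/W$ as $j\to\infty$, comparison with the sine product shows that $E$ has exponential type $W/\pi$. Also, $\varrho(t)\sim t^2/(\pi^2W)$ when $t=o(W)$, so $t_1$ has exact order $W^{1/3}$. The sum $\sum_jt_j^{-2}$ lies between $\int_{t_1}^\infty t^{-2}\varrho$ and $\int_0^\infty t^{-2}\varrho=1/4$. It therefore equals $1/4-O(W^{-2/3})$. Hence $E(\omega)\to e^{-\omega^2/4}$ pointwise, and $|E(\omega)|\le Ce^{-\omega^2/4}$ for $|\omega|\le t_1$.

Now let $t_l\le\omega<t_{l+1}$ with $l\ge1$. The function $g(t)=\log|1-\omega^2/t^2|$ decreases on $(0,\omega)$ and increases on $(\omega,\infty)$. Compare $g(t_j)$ with its $\varrho$-average over $[t_{j-1},t_j]$ for $j\le l$, and over $[t_j,t_{j+1}]$ for $j>l$. This gives
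\[
\log|E(\omega)|\le\int_0^\infty g\varrho-\int_{t_l}^{t_{l+1}}g\varrho .
\]
We have $-g(t)\le\log(1+\omega)+4\log\max(1,|t-\omega|^{-1/4})$. The $L^2$ norm of $\varrho$ on any interval of length two is $O(W\log W)$. Jensen's inequality and the Cauchy--Schwarz inequality therefore bound the last term by $\log(1+\omega)+O(\log W)=O(\log\omega)$. With \eqref{eq:potential}, we obtain
\[
|E(\omega)|\le C(1+|\omega|)^C\exp\{-\min(\omega^2,W^2)/4\},\qquad\omega\in\R .
\]

Finally, let $N=\lfloor W\rfloor$, $a^2=3/(2N)$ and $S(\omega)=\{\sin(a\omega)/(a\omega)\}^N$. This function has type $Na=o(W)$ and converges pointwise to $e^{-\omega^2/4}$. It is bounded by $e^{-\omega^2/4}$ when $|a\omega|\le\pi$, and by $|a\omega|^{-N}$ otherwise. Thus $|S(\omega)|\le C(1+|\omega|)^{-A}$ for each fixed $A$, uniformly in large $W$. The product $T_W=ES$ has the required properties.\qed

\section{Proof of Lemma~\ref{lem:oval}}\label{app:oval}

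\emph{The limiting potential.} On $\partial\Omega$, we have $\bar z=S(z):=\varphi(z)/\{\varphi(z)^2-b\}$. The only poles of $S$ in $\Omega$ are at $\pm a$, each with residue $q$. Define
\[
U(z)=\frac1\pi\int_\Omega\log|z-w|^2\,dA(w)-q\log|z^2-a^2|^2.
\]
The Cauchy--Green formula gives $\partial U/\partial z=\bar z-S(z)$ in $\Omega$ and $\partial U/\partial z=0$ outside. Letting $z\to\infty$ shows that $\Omega$ has area $2\pi q$ and that $U=0$ outside $\Omega$.

Inside $\Omega$, the equation $\bar z=S(z)$ reduces to $(1-|\varphi|^2)(\varphi+b\bar\varphi)=0$. The only critical point is therefore $z=0$. It is a saddle, since $U(z)-U(0)=|z|^2+b^{-1}\re z^2+O(|z|^4)$. As $U\to+\infty$ at $\pm a$, there is no interior local minimum, and so $U>0$ in $\Omega$. Choose $r_0<\min(1/6,a)$ such that $\min(U,1)>4r_0^2$ on $|z|\le2r_0$.

\emph{The discrete potentials.} For $J=J_0$ or $J=J_2$, put $\lambda=|J|/(2q\rho^2)$ and
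\[
V(z)=\frac\lambda\pi\int_{\rho\Omega}\log|z-w|^2\,dA(w)-\sum_{x\in J}\log|z-x|^2.
\]
For large $d$ we have $J\subset\rho\Omega$. The choice of $k$ gives $\lambda\to1$ and $1-\lambda\ge1/(2q\rho^2)$. After division by $\rho$, $\{q+o(1)\}\rho^2$ points of $J$ converge to each of $\pm a$, and the remaining $o(\rho^2)$ points converge to $0$. The two measures defining $V$ have equal mass, so $\rho^{-2}V(\rho z)\to U(z)$ uniformly outside any neighborhood of $\{0,\pm a\}$. Near each of these three points, the terms from its own cluster are nonnegative, and near $\pm a$ they are large. Thus, uniformly,
\begin{equation}\label{eq:V}
V(\rho z)\ge\rho^2[\min\{U(z),1\}-o(1)]\quad(z\in\CC),\qquad V(\rho z)=o(\rho^2)\quad(z\notin\Omega).
\end{equation}

\emph{The interior.} Let $H\in\mathcal I_0$ be a unit vector, and take $J=J_0$. The function $\log|H|^2+V-\lambda|z|^2$ is subharmonic in $\rho\Omega$, because the zeros of $H$ cancel the singularities of $V$. It is at most $o(\rho^2)$ on the boundary. The maximum principle and \eqref{eq:V} give
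\begin{equation}\label{eq:inside}
|H(z)|^2e^{-|z|^2}\le\exp[-\rho^2\min\{U(z/\rho),1\}+o(\rho^2)],\qquad z\in\rho\Omega .
\end{equation}

\emph{The exterior.} We use the following form of H\"ormander's estimate \citep[Lemma~4.4.1, with the regularization in the proof of Theorem~4.4.2]{hormander1990}. If $\Phi-\eps_0|z|^2$ is subharmonic on $\CC$ for some $\eps_0>0$, and $v$ is smooth and compactly supported, then $\bar\partial u=v$ has a solution with
\[
\int|u|^2e^{-\Phi}dA\le\frac2{\eps_0}\int|v|^2e^{-\Phi}dA .
\]
Take $J=J_2$, $\Phi=|z|^2-V$ and $\eps_0=1-\lambda$. Let $w$ be at distance $r\ge1$ from $\rho\Omega$. Choose a smooth cutoff $0\le\chi\le1$ that is supported in $|z-w|<r$, equals one on $|z-w|\le r/2$, and has $|\bar\partial\chi|\le C$. Apply the estimate to $v=e_w\bar\partial\chi$. Since $|e_w|^2e^{-|z|^2}=e^{-|z-w|^2}$, equation \eqref{eq:V} gives
\[
\int|u|^2e^{-\Phi}dA\le e^{-r^2/4+o(\rho^2)}.
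\]
The function $u$ is holomorphic in $\rho\Omega$, and it vanishes on $J_2$ because $e^{-\Phi}$ is not integrable at those points. As $V\ge-o(\rho^2)$, the entire function $\chi e_w-u$ belongs to $\mathcal I_2$ and is at squared distance at most $e^{-r^2/4+o(\rho^2)}$ from $e_w$. Every unit vector $H\in\mathcal I_2^\perp$ therefore satisfies
\begin{equation}\label{eq:outside}
|H(w)|^2e^{-|w|^2}=|\langle H,e_w\rangle|^2\le\exp\{-\operatorname{dist}(w,\rho\Omega)^2/4+o(\rho^2)\},
\end{equation}
uniformly in $w$.

The first statement of the lemma follows from \eqref{eq:outside} and \eqref{eq:number}. The bound on $|z|\le2r_0\rho$ follows from \eqref{eq:inside} and the choice of $r_0$. Finally, \eqref{eq:inside} and \eqref{eq:outside} show that the points with $z/\rho$ outside any fixed neighborhood of $\partial\Omega$ contribute $o(1)$ to $\int\{1+|g(z/\rho)|\}|H|^2d\gamma$. Continuity of $g$ completes the proof.\qed

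\end{document}
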